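# Diffeomorphic Hit-and-Run under independent heavy-tailed priors: the critical exponent is β = 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Diffeomorphic Contraction Sampler (DCS) of Brešar and Mijatović maps $\mathbb R^d$ onto a ball by a radial contraction with exponent $\beta$. It is uniformly ergodic if the target density is $O(|x|^{-d-\beta})$. Independent Student-$t$ priors with $\nu$ degrees of freedom can produce ridges on which this condition fails for every $\beta$. We determine how $\beta$ should be chosen in that case.

For bounded likelihoods satisfying a quasi-concavity condition, DCS with Hit-and-Run has a spectral gap at $\beta=1$, for all $\nu>0$ and $d\ge2$. If the posterior has a ridge and $d\ge2\nu+4/\nu+6$, no other exponent gives a gap and no exponent gives uniform ergodicity. For $\beta\ne1$ the warm-start convergence rate is then exactly $n^{-\nu/\gamma(\beta)}$, where $\gamma(\beta)=2-2\beta$ for $\beta<1$ and $\gamma(\beta)=\min\{\beta-1,1\}$ for $\beta>1$. The upper bound requires a mild regularity condition on the likelihood when $\beta<1$, and excludes the shrinkage implementation when $\beta>2$. The exponents do not depend on the preconditioning. The constants depend on $d$.

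## 1. Introduction

Regression with independent Cauchy or Student-$t$ priors [5, 6] is a standard motivation for heavy-tailed sampling. The tails of such a prior are far from isotropic: a product of $d$ densities with tail index $\nu$ decays only like $|x|^{-1-\nu}$ along each axis. If a predictor separates the data in a logistic regression, the posterior inherits this ridge. For $d\ge\nu+1$ the condition

$$\limsup_{|x|\to\infty}\pi(x)|x|^{d+\beta}<\infty,\tag{A-β}$$

under which DCS is uniformly ergodic [2, Thm 3.1], then fails for every $\beta>0$.

The advice in [2, Rem. 3.11] is to match $\beta$ to the tail decay and, if in doubt, to take it smaller. We ask which contraction is the right one when no $\beta$ is small enough. For Hit-and-Run (DCS-HnR) the answer does not involve the tail index. Our contributions are as follows.

**(I) Geometric ergodicity at $\beta=1$.** DCS-HnR with $\beta=1$ has a spectral gap for independent Student-$t$ priors combined with any likelihood satisfying Assumption (Star) below (Theorem 3.1). This includes logistic, probit, Poisson and robust regression, with or without separation. The algorithm needs no knowledge of the ridge directions.

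**(II) Sharp rates for $\beta\neq1$.** For a target with a ridge, in dimension $d\ge2\nu+4/\nu+6$, every other exponent gives at best polynomial convergence, however the map is preconditioned. Under the conditions of Theorem 3.2 we find the exact rate. It has phase transitions at $\beta=1$ and $\beta=2$.

**(III) Limits of the method.** In the setting of (II), DCS-HnR is never uniformly ergodic (Corollary 3.3). The Ball Walk and Random Walk Metropolis versions are not geometrically ergodic for any $\beta$, and their rates deteriorate with $d$ (Proposition 3.4).

Section 2 defines the samplers and targets. Section 3 states the results and discusses earlier work. Section 4 lists open problems, and Appendix A contains the proofs.

## 2. Framework

Throughout, $d\ge2$, $B$ is the open unit ball, $\langle x\rangle:=1+|x|$ and $h(y):=1-|y|^2$. Constants $c,C\in(0,\infty)$ may depend on the target, the dimension and the parameters of the algorithm. We write $\asymp$ for two-sided bounds with such constants.

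### 2.1. The diffeomorphism

Let $\mathrm{RC}_\beta(y):=y/(1-|y|^\beta)^{1/\beta}$. Fix $\mu\in\mathbb R^d$, an invertible matrix $A$ and a $C^1$-diffeomorphism $\mathcal T$ of the closed ball, and set

$$F(y):=\mu+A\,\mathrm{RC}_\beta(\mathcal T(y)),\qquad G:=F^{-1}.$$

For $A=R\,I$ this is the map $\mathrm{RC}_{\rm total}$ of [2], with $B(R)$ rescaled to $B$. We use $\pi$ for both the target law and its density. Its pull-back is $\pi_B:=(\pi\circ F)J_F$. DCS runs a $\pi_B$-reversible chain $(Y_n)$ on $\{\pi_B>0\}$ and returns $X_n=F(Y_n)$. Let $P$ be the kernel of $(X_n)$, and identify functions on $\mathbb R^d$ and on $B$ through $F$.

### 2.2. Hit-and-Run kernels

From $y$, draw $\theta$ uniformly on $\mathbb S^{d-1}$ and let $\ell$ be the chord through $y$ with direction $\theta$. We treat three ways of moving along $\ell$.

- **(Ex)** Draw from $\pi_B$ restricted to $\ell$.
- **(Sl)** Draw $a$ uniformly from $(0,\pi_B(y))$, then draw uniformly from the slice $S_a:=\ell\cap\{\pi_B>a\}$.
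- **(Sh)** Draw $a$ in the same way and use shrinkage [12]. Start with the bracket $\ell$ and propose uniformly from the current bracket. Accept a proposal in $S_a$. Otherwise cut the bracket at the proposal, keep the part containing $y$, and repeat.

Given $\ell$, each move is reversible and positive semi-definite. For (Ex) and (Sl) see [18]. For (Sh), a given sequence of brackets has the same probability for all starting points in its last member. The transition density on $S_a$ is therefore a positive mixture of the kernels $1_{J\cap S_a}\otimes1_{J\cap S_a}$ over intervals $J$ (cf. [8]).

Hence $P$ has spectrum in $[0,1]$. Its Dirichlet form is $\mathcal E(f):=\langle f,(I-P)f\rangle_\pi$.

### 2.3. Targets

Let $Z:=[-1,1]^d$ and

$$\pi(x)=L(x)q(x),\qquad q(x):=\prod_{i=1}^d(1+|x_i|)^{-1-\nu_i},\qquad \nu:=\min_i\nu_i>0,$$

where $L:\mathbb R^d\to[0,\infty)$ is lower semicontinuous. We use the following assumptions, for some $\kappa>0$.

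**(Star)** $L((1-s)x+sz)\ge\kappa L(x)$ for all $x\in\mathbb R^d$, $z\in Z$ and $s\in[0,1]$.

**(Shift)** $L(x+\xi)\ge\kappa L(x)$ for all $x\in\mathbb R^d$ and $|\xi|\le1$.

**(Ridge)** $\nu_1=\nu$ and $L\ge\kappa$ on $[1,\infty)\times[-1,1]^{d-1}$.

By (Star), $L$ is bounded above everywhere and bounded below on $Z$. In particular $\pi(\langle x\rangle\ge r)\le Cr^{-\nu}$. All three assumptions survive multiplication of $L$ by a continuous function bounded above and below, so $q$ may be replaced by any product of Student-$t$ densities. Since $\mu$ and $A$ are arbitrary, the assumptions need only hold in some affine coordinates.

**Example 2.1.** If $\varphi$ is quasi-concave with $0\le\varphi\le M$, and $\varphi\ge m>0$ on $Z$, then
$$\varphi((1-s)x+sz)\ge\min\{\varphi(x),m\}\ge(m/M)\varphi(x).$$
So (Star) holds for every finite product of such factors. This covers logistic, probit, robit, multinomial logit and Poisson regression, Gaussian or Student-$t$ errors of known scale, and open convex constraints.

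**Example 2.2.** In logistic regression $\log L$ is Lipschitz, so (Shift) holds. If the priors have equal degrees of freedom and the first predictor alone separates the data (a *solitary separator* [6]), then (Ridge) holds too. A product of identical Student-$t$ densities also satisfies all three assumptions.

## 3. Convergence theory

All results hold for every choice of $\mu$, $A$ and $\mathcal T$.

### 3.1. Geometric ergodicity

**Theorem 3.1** (Spectral gap at $\beta=1$). *Assume (Star) and let $\beta=1$. For each of the kernels (Ex), (Sl) and (Sh),*
$$\operatorname{Var}_\pi(f)\le C\,\mathcal E(f)\qquad\text{for all }f\in L^2(\pi).$$
*Consequently DCS-HnR is geometrically ergodic from $\pi$-almost every starting point.*

### 3.2. Sharp rates for the other exponents

Define the warm-start distance to equilibrium and the exponent $\gamma$ by

$$\mathsf d_n:=\sup_{\varsigma\le2\pi}\|\mathbb P_\varsigma(X_n\in\cdot)-\pi\|_{\rm TV},\qquad
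\gamma=\gamma(\beta):=\begin{cases}2-2\beta,&0<\beta\le1,\\ \beta-1,&1\le\beta\le2,\\ 1,&\beta\ge2.\end{cases}$$

Let $g(x):=1_{\{x_1>0\}}$ and $d_0:=2\nu+4/\nu+6$.

**Theorem 3.2** (Exact polynomial rate). *Assume (Star) and let $\beta\ne1$.*

*(a) If $\beta<1$, assume also (Shift). Then*
$$\mathsf d_n\le Cn^{-\nu/\gamma}\qquad\text{for all }n\ge1,$$
*except that for (Sh) with $\beta>2$ the bound holds with $\beta-1$ in place of $\gamma$.*

*(b) Assume (Ridge) and $d\ge d_0$. For all three kernels,*
$$\mathsf d_n\ge\operatorname{Cov}_\pi\big(g(X_0),g(X_n)\big)\ge c\,n^{-\nu/\gamma}\qquad\text{for all }n\ge1.$$

**Corollary 3.3.** *Assume (Star), (Ridge) and $d\ge d_0$. For each of the three kernels, DCS-HnR has a spectral gap if and only if $\beta=1$, and it is not uniformly ergodic for any $\beta$. If $\gamma(\beta)\ge\nu$, the ergodic average of the indicator $g$ has infinite asymptotic variance.*

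For instance, take logistic regression with Cauchy priors, a solitary separator and $d\ge12$. Convergence is geometric at $\beta=1$. The asymptotic variance of $g$ is infinite exactly when $\beta\le1/2$ or $\beta\ge2$. If instead $\nu<1$, the rule $\beta\le\nu$ excludes the only exponent that gives a gap.

The choice of kernel matters as much as the choice of $\beta$.

**Proposition 3.4** (Metropolis kernels). *Assume (Star), (Ridge) and $d+\beta-1>\nu$. If the kernel on $B$ is Metropolis–Hastings with a bounded proposal density, then*
$$\mathsf d_n\ge c\,n^{-\nu/(d+\beta-1-\nu)}\qquad\text{for all }n\ge1.$$

This applies to the Ball Walk, Random Walk Metropolis and covariance-floored Dikin walk of [2].

**Remark 3.5** (Heuristic for $\gamma$). The part of a ridge at distance about $r$ is a tube of length $r$ and width $1$. Its image in $B$ has depth $r^{-\beta}$ and width $r^{-1}$, and it is round only if $\beta=1$.

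- For $\beta<1$ the image is a needle. The chain diffuses along it in about $r^{2-2\beta}$ steps.
- For $1<\beta\le2$ it is a slab. The chain waits about $r^{\beta-1}$ steps for a chord that lies along it.
- For $\beta>2$ the slab is visibly curved. A proportion $1/r$ of the chords leave it and re-enter it, and such a chord lets (Ex) and (Sl) cross in one step.

In each case the chain spends about $r^\gamma$ steps in a region of mass $r^{-\nu}$.

### 3.3. Related literature

The uniform ergodicity theorems for compactified samplers in [2, 7, 20] require a bounded transformed density. For the sub-Cauchy sampler this condition is also necessary [7, Thm 1]. It fails under (Ridge) in high dimension. Indeed, logistic regression with independent Student-$t$ priors and a separating predictor appears in [7, Sec. 4.2] as a numerical experiment. The recent spectral gap theorem for Gibbsian polar slice sampling also does not apply to separated logistic regression, as is noted in [21]. Polynomial lower bounds for standard samplers on heavy-tailed targets are given in [3]. We know of no earlier rates for DCS in the absence of (A-β).

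Samplers built around the model are a different matter. Since $L$ is bounded, the independence sampler that proposes from the prior is uniformly ergodic [11]. Our results concern an algorithm that uses only evaluations of $\pi$.

Several of our tools are borrowed.

- Lemma A.2 is a local, quantitative form of the comparisons of Rudolf and Ullrich [19].
- Lemma A.4 combines the path method [4] with the contraction towards an interior ball that underlies improved Poincaré inequalities [9]. Kook and Vempala [10] used such inequalities for Hit-and-Run on convex bodies. Dilation moves for heavy tails appear in [13].
- The passage from a weak Poincaré inequality to a rate follows [1, 17].
- Proposition 3.4 uses the classical holding-time argument [15].

## 4. Conclusion

For ridged targets, the best contraction for Hit-and-Run is the one that makes the ridges round, and this is $\beta=1$ for every tail index. Three questions remain open. We have not tracked the dependence of the constants on $d$. We have not optimised the threshold $d_0$. For (Sh) with $\beta>2$, the two bounds in Theorem 3.2 do not match.

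## Appendix A. Proofs

Assumption (Star) is in force throughout.

### A.1. Tubes and their images

For $b\ge2$ define the tube
$$W_b(w):=\{\lambda w+\xi:\ 1/b\le\lambda\le b,\ |\xi|\le b\}.$$
With constants depending on $b$, its volume is $\asymp\langle w\rangle$, and every $u\in W_b(w)$ satisfies $\langle u\rangle\asymp\langle w\rangle$ and $q(u)\asymp q(w)$. Moreover,

$$w\in W_b(u)\ \Longrightarrow\ u\in W_{b^2}(w)\ \text{ and }\ W_b(u)\subset W_{2b^3}(w).\tag{1}$$

**Lemma A.1.** *We have $h(G(x))\asymp\langle x\rangle^{-\beta}$ and $J_G(x)\asymp\langle x\rangle^{-d-\beta}$. For $u=\lambda w+\xi$ and $u'=\lambda'w+\xi'$ in $W_b(w)$,*
$$|G(u)-G(u')|\le C\big(\langle w\rangle^{-1}+|\lambda-\lambda'|\langle w\rangle^{-\beta}\big).$$

*Proof.* The map $\mathcal T$ is bi-Lipschitz and preserves the boundary, so we may assume it is the identity. The derivative of $\mathrm{RC}_\beta^{-1}(x)=x/(1+|x|^\beta)^{1/\beta}$ has tangential eigenvalue $(1+|x|^\beta)^{-1/\beta}$ and radial eigenvalue $(1+|x|^\beta)^{-1-1/\beta}$. These formulas give the first two claims.

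For the third, note that $A^{-1}(u-\mu)=\lambda A^{-1}w+O(1)$. Join the two points by a bounded segment, a radial segment and another bounded segment. ∎

### A.2. Local estimates

Fix a bounded measurable $f$ and write $\Delta(u,v):=|f(u)-f(v)|$. For $W\subset\mathbb R^d$ set

$$e(W):=\int_W\pi(du)\int P(u,dv)\,\Delta^2,\qquad I(W):=\iint_{W\times W}\Delta^2\,\min\{\pi(u),\pi(v)\}\,du\,dv.$$

Note that $e(\mathbb R^d)=2\mathcal E(f)$.

**Lemma A.2.** *Let $W\subset W_b(w)$ be a Borel set. Then $I(W)\le CK\langle w\rangle^{d+\beta}e(W)$ with $K=(\operatorname{diam}G(W))^d$. For (Ex) and (Sl) with $\beta\ge1$, we may also take $K=\langle w\rangle^{2-d-\beta}$.*

*Proof.* Put $V:=G(W)$. Fix a chord $\ell$ and a level $a$, and let $E:=S_a\cap V$. Let $k_a$ be the transition kernel along $\ell$ given $a$; for (Ex) it does not depend on $a$. We claim that $k_a(s,\cdot)\ge\alpha\,\mathfrak m$ for all $s\in E$, for some probability measure $\mathfrak m$ not depending on $s$.

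For (Ex) and (Sl) this holds with $\alpha=1$. For (Sh), let $J$ be the convex hull of $\ell\cap V$, and run the procedure from all $s\in E$ with the same randomness. The brackets agree and contain $J$ until a proposal is accepted or falls in $J$. A proposal accepted outside $J$ is a common output. The first proposal in $J$ is uniform on $J$, so it is accepted with probability at least $|E|/|J|$. The claim therefore holds with $\alpha=|E|/\operatorname{diam}V$.

The mean minimises the quadratic error, so
$$\int_Eds\int k_a(s,ds')\Delta^2\ge\frac{\alpha}{2|E|}\iint_{E\times E}\Delta^2\ge\frac1{2\Lambda_\ell}\iint_{E\times E}\Delta^2,$$
where $\Lambda_\ell=|\ell\cap V|$ for (Ex) and (Sl), and $\Lambda_\ell=\operatorname{diam}V$ for (Sh). Integrate over $a>0$, over the chords parallel to $\theta$, and over $\theta$. Polar coordinates give
$$e(W)\ge c\iint_{V\times V}\frac{\Delta^2\min\{\pi_B(y),\pi_B(z)\}}{|y-z|^{d-1}\Lambda_{\ell(y,z)}}\,dy\,dz,$$
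where $\ell(y,z)$ is the chord through $y$ and $z$. The denominator is at most $(\operatorname{diam}V)^d$. Changing variables by Lemma A.1 proves the first bound.

For the second, note that $h\le\eta:=C\langle w\rangle^{-\beta}$ on $V$. On a chord of half-length $l\ge|y-z|/2$ we have $h=l^2-s^2$, where $s$ is the distance from the midpoint. Thus $|\ell\cap V|\le2\eta/l$, and the denominator is at most $4\eta|y-z|^{d-2}$. For $\beta\ge1$ this is at most $C\langle w\rangle^{2-d-\beta}$. ∎

In the rest of A.2 and in A.3, assume (Shift) if $\beta<1$, and read $\gamma$ as $\beta-1$ for (Sh) with $\beta>2$.

**Lemma A.3.** *We have $I(W_b(w))\le C\langle w\rangle^{1+\gamma}e(W_{2b}(w))$ for all $w$.*

*Proof.* For $\beta\ge1$, Lemma A.1 gives $\operatorname{diam}G(W_b(w))\le C/\langle w\rangle$, and the claim follows from Lemma A.2. That lemma also covers bounded $w$ for any $\beta$.

Now let $\beta<1$ and $|w|\ge2b^2$. The cylinder
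$$\mathcal C:=\{\lambda w+\xi:\ 1/(2b)\le\lambda\le2b,\ \xi\perp w,\ |\xi|\le b\}$$
lies between $W_b(w)$ and $W_{2b}(w)$. Cut it along its axis into $M:=\lceil\langle w\rangle^{1-\beta}\rceil$ congruent pieces $\mathcal C_j$ of volume $v$, numbered by increasing $\lambda$. Put $D_j:=\mathcal C_j\cup\mathcal C_{j+1}$. Then $\operatorname{diam}G(D_j)\le C/\langle w\rangle$, so $I(D_j)\le C\langle w\rangle^\beta e(D_j)$.

For any initial segment $\mathcal C'=\mathcal C\cap\{\lambda\le\lambda_0\}$ we have

$$\iint_{\mathcal C'\times\mathcal C'}\Delta^2\le CM^3\sum_jI_j,\qquad I_j:=\iint_{(D_j\cap\mathcal C')^2}\Delta^2.\tag{2}$$

This is trivial if $\mathcal C'\subset\mathcal C_1$. Otherwise let $f_j$ be the Lebesgue mean of $f$ on $\mathcal C_j$. For pieces $\mathcal C_j$ contained in $\mathcal C'$, Jensen's inequality gives
$$\int_{D_j\cap\mathcal C'}(f-f_j)^2\le I_j/v,$$
and also $(f_j-f_{j+1})^2\le I_j/v^2$ if $\mathcal C_{j+1}\subset\mathcal C'$. By Cauchy–Schwarz, $\int_{\mathcal C'}(f-f_1)^2\le CM^2\sum_jI_j/v$. Since $\mathcal C'$ has volume at most $Mv$, (2) follows.

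By (Shift), and by (Star) with $z=0$, we have $\pi(u')\ge c\pi(u)$ for $u,u'\in\mathcal C$ with $\lambda'\le\lambda$. So $\pi\ge ca$ almost everywhere on the shortest initial segment containing $\mathcal C\cap\{\pi>a\}$. Apply (2) to that segment and integrate over $a$:
$$I(\mathcal C)\le CM^3\sum_jI(D_j)\le C\langle w\rangle^{3-2\beta}e(\mathcal C).$$
Finally, $3-2\beta=1+\gamma$. ∎

### A.3. Proofs of Theorems 3.1 and 3.2(a)

Define an auxiliary kernel $N$ as follows. Let $z$ be uniform on $Z$ and let $\lambda$ be independent and uniform on $[1/3,2/3]$. From $u\notin2Z$ move to $\lambda u+(1-\lambda)z$. From $u\in2Z$ move to $z$.

For fixed $u\notin2Z$ and $v$, the set $\{\lambda:v-\lambda u\in Z\}$ has length at most $C/|u|$. Together with (Star), this shows that the density of $N$ satisfies

$$N(u,v)\le C\langle u\rangle^{-1}\,1\{v\in W_b(u),\ \pi(v)\ge c\pi(u)\},\qquad b:=3\sqrt d.\tag{3}$$

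**Lemma A.4.** *We have $\operatorname{Var}_\pi(f)\le CD(f)$, where $D(f):=\iint\pi(u)N(u,v)\Delta^2\,du\,dv$.*

*Proof.* Let $x_0\sim\pi$ and $x_j:=\lambda_jx_{j-1}+(1-\lambda_j)z_j$, with independent copies $(\lambda_j,z_j)$ of $(\lambda,z)$. Fix $j\ge1$, condition on the $\lambda$'s and put $\Lambda:=\lambda_1\cdots\lambda_j\le(2/3)^j$. Then
$$x_j=\Lambda x_0+(1-\Lambda)\bar z,$$
where $\bar z\in Z$ is independent of $x_0$. The variable $(1-\Lambda)\bar z$ has density at most $(3/2)^d$, because it contains the independent summand $(1-\lambda_j)z_j$.

By (Star), $L(x_0)\le L(x_j)/\kappa$. Hence the conditional density of $x_j$ at $u$ is at most
$$CL(u)\prod_{i=1}^d\int_{|\Lambda s-u_i|\le1}(1+|s|)^{-1-\nu_i}\,ds.$$
The $i$-th integral is at most $C(1+|u_i|)^{-1-\nu_i}$ if $|u_i|\le2$. If $|u_i|>2$, it is at most $C\Lambda^{\nu_i}(1+|u_i|)^{-1-\nu_i}$. Therefore

$$\text{outside }2Z,\text{ the density of }x_j\text{ is at most }C(2/3)^{j\nu}\pi,\tag{4}$$

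and this is trivially true for $j=0$ as well.

Let $\tau<\infty$ be the first $j$ with $x_j\in2Z$. A step into $2Z$ starts in a bounded set. So (3) and (4), summed over $j$, show that $x_\tau$ has density at most $C\pi$. For an independent $z_*$ uniform on $Z$, Minkowski's inequality gives
$$\|f(x_0)-f(z_*)\|_2\le\sum_{j\ge0}\|1_{\{j<\tau\}}\Delta(x_j,x_{j+1})\|_2+\|\Delta(x_\tau,z_*)\|_2\le CD(f)^{1/2}.$$
By independence, the square of the left side is at least $\operatorname{Var}_\pi(f)$. ∎

Fix $r\ge1$. The region $|u|>r$ contributes at most $Cr^{-\nu}\operatorname{osc}(f)^2$ to $D(f)$. On $|u|\le r$, use (3) and insert the bound $1\le C\int_{W_b(u)}\langle w\rangle^{-1}dw$. By (1) and Lemma A.3, with $b':=2b^3$, this region contributes at most

$$C\int_{\langle w\rangle\le Cr}\frac{I(W_{b'}(w))}{\langle w\rangle^2}\,dw\le Cr^\gamma\int\frac{e(W_{2b'}(w))}{\langle w\rangle}\,dw\le Cr^\gamma\mathcal E(f).$$

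The last step holds because, for fixed $u$, the set $\{w:u\in W_{2b'}(w)\}$ has volume at most $C\langle u\rangle$, and $\langle w\rangle\asymp\langle u\rangle$ on it. We have proved

$$\operatorname{Var}_\pi(f)\le Cr^\gamma\mathcal E(f)+Cr^{-\nu}\operatorname{osc}(f)^2\qquad\text{for all }r\ge1.\tag{5}$$

*Proof of Theorem 3.1.* Here $\gamma=0$. Let $r\to\infty$ in (5) and use the density of bounded functions in $L^2(\pi)$.

Each kernel has a density that is positive almost everywhere on $\{\pi>0\}$, so the chain is irreducible and aperiodic. For such a reversible chain, an $L^2$ spectral gap is equivalent to geometric ergodicity from $\pi$-almost every point [14, 16]. ∎

*Proof of Theorem 3.2(a).* If $\operatorname{osc}(f)\le2$, optimising (5) over $r$ gives $\mathcal E(f)\ge c\operatorname{Var}_\pi(f)^{1+\gamma/\nu}$. Put $v_n:=\operatorname{Var}_\pi(P^nf)$. Positivity of $P$ yields
$$v_n-v_{n+1}\ge\mathcal E(P^nf)\ge cv_n^{1+\gamma/\nu},$$
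so $v_n\le C(1+n)^{-\nu/\gamma}$.

Let $\varphi:=d\varsigma/d\pi\in[0,2]$ and let $E$ be a Borel set. By reversibility,
$$\mathbb P_\varsigma(X_n\in E)-\pi(E)=\big\langle P^{\lfloor n/2\rfloor}(\varphi-1),\ P^{\lceil n/2\rceil}(1_E-\pi(E))\big\rangle_\pi.$$
The Cauchy–Schwarz inequality completes the proof. ∎

### A.4. A slowly varying function

From now on assume (Ridge), and let $\gamma$ be as defined in Section 3.2 for all three kernels. In this subsection $d\ge d_0$; in particular $d>\nu+3$.

Let $y_*:=\mathcal T^{-1}(A^{-1}e_1/|A^{-1}e_1|)\in\partial B$ be the point where the ridge ends. Put $\rho(y):=|y-y_*|$, $U_s:=\{\rho<s\}$ and $x^\perp:=(x_j-\mu_j)_{j\ge2}$. Then

$$\rho(G(x))\ge c\big(\langle x\rangle^{-\beta}+|x^\perp|/\langle x\rangle\big)\quad\text{on }\mathbb R^d.\tag{6}$$

To see this, reduce to $\mathcal T=\mathrm{id}$. Then $\rho$ dominates both the distance to $\partial B$ and the distance to the line $\mathbb Ry_*$. On the half-cylinder in (Ridge), $A^{-1}(x-\mu)=x_1A^{-1}e_1+O(1)$, so $\rho(G(x))\le C\langle x\rangle^{-\min\{\beta,1\}}$ there.

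For large $r$ define
$$\varepsilon:=r^{-\min\{\beta,1\}},\qquad f:=(1-\rho/\varepsilon)_+.$$

**Lemma A.5.** *We have $\pi_B(f)\asymp\pi_B(U_\varepsilon)\asymp r^{-\nu}$. If $\beta\ne1$, then $\mathcal E(f)\le Cr^{-\nu-\gamma}$.*

*Proof.* On the part $x_1\ge Cr$ of the half-cylinder we have $f\ge1/2$. Hence $\pi_B(U_\varepsilon)\ge\pi_B(f)\ge cr^{-\nu}$.

Let $(Y,Y')$ be one stationary step with direction $\theta$. Put $X:=F(Y)$, $t:=|Y-Y'|$ and $\Delta:=|f(Y)-f(Y')|\le\min\{1,t/\varepsilon\}$, so that $\mathcal E(f)=\frac12\mathbb E\Delta^2$. We use only the following facts about the kernel:

- $Y'$ lies on the line through $Y$ with direction $\theta$;
- $\theta$ is uniform and independent of $Y$;
- $(Y,Y',\theta)$ and $(Y',Y,\theta)$ have the same law.

Below, $\rho$ and $h$ without an argument are evaluated at $Y$.

**Case $\beta\ge1$.** Here $\varepsilon=1/r$. We first show that for $0\le m\le2$ and $s>0$,

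$$\mathbb E[\langle X\rangle^{-m};\ \rho<s]\le Cs^{\nu+m}.\tag{7}$$

It suffices to consider small $s$. By (6), $\rho<s$ forces $|X^\perp|\le Cs\langle X\rangle$ and $|X_1|\asymp\langle X\rangle$. Since $\pi\le Cq$, the shell $R\le\langle X\rangle<2R$ contributes at most $CR^{-\nu-m}\min\{1,Rs\}^{d-1}$. Summing over dyadic $R$ gives (7), because $d-1>\nu+2$. Taking $m=0$ gives $\pi_B(U_\varepsilon)\le Cr^{-\nu}$.

Next, if $|y|\ge1/2$ or $w\ge1/4$, then

$$\mathbb P\big(|\theta\cdot y|\le w,\ (y+\mathbb R\theta)\cap U_\varepsilon\ne\emptyset\big)\le Cw\min\{1,\varepsilon/\rho(y)\}^{d-2}.\tag{8}$$

Indeed, the second event confines $\theta$ to two caps of radius $C\varepsilon/\rho(y)$, which settles the case $w\ge1/4$. Otherwise condition on $\theta\cdot y/|y|$. Its density is bounded on $[-1/2,1/2]$, and conditionally $\theta$ is uniform on a $(d-2)$-sphere of radius at least $\sqrt3/2$.

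Let $\beta>1$ and $\sigma:=|\theta\cdot Y|$. By symmetry, $\mathcal E(f)\le\mathbb E[\Delta^2;\ h(Y')\le h(Y)]$. On this event,
$$0\le h(Y)-h(Y')=t(t\pm2\sigma)\le h(Y).$$
Hence either $\sigma\le t$ or $\sigma t\le h$.

*The event $\sigma\le t$.* It is contained in the symmetric event $\max\{|\theta\cdot Y|,|\theta\cdot Y'|\}\le2t$. At the cost of a factor $2$, we may work on the latter and assume $\rho(Y')\le\rho(Y)$. Then $\Delta\ne0$ forces $Y'\in U_\varepsilon$ and $\sigma\le2t\le4\rho$. By (8), (7) and a dyadic decomposition in $\rho$, the contribution is at most
$$C\,\mathbb E\big[\rho\min\{1,\varepsilon/\rho\}^{d-2}\big]\le C\varepsilon^{\nu+1}.$$
Here we used $d-2>\nu+1$.

*The event $\sigma t\le h$.* If $\rho\le2\varepsilon$, then $\Delta\le\min\{1,h/(\varepsilon\sigma)\}$. Since $\mathbb P(\sigma\le w\mid Y)\le Cw$, the conditional expectation of $\Delta^2$ on this event is at most $Ch/\varepsilon$. If $\rho>2\varepsilon$, then $\Delta\neq0$ forces $Y'\in U_\varepsilon$, so $t\ge\rho/2$ and $\sigma\le2h/\rho$. By (8), the total contribution is at most
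$$C\varepsilon^{-1}\mathbb E\big[h\min\{1,\varepsilon/\rho\}^{d-1}\big]\le C\varepsilon^{\nu+\gamma}.$$
The last step uses $h\le C\langle X\rangle^{-m}$ and (7) with $m=\min\{\beta,2\}=1+\gamma$.

In both uses of (8), $w\ge1$ whenever $|Y|<1/2$, so (8) applies. Since $\gamma\le1$, this case is complete.

**Case $\beta<1$.** Here $\varepsilon=r^{-\beta}$. By (6), $Y\in U_{2\varepsilon}$ forces $\langle X\rangle\ge cr$. Hence $\pi_B(U_\varepsilon)\le Cr^{-\nu}$.

Set $k:=\lfloor2\nu\rfloor+6$. Then $(k-5)/2>\nu$ and $\nu(d-k)\ge4$. Let $H$ be the union of the coordinate subspaces of codimension $k$, and put
$$\Sigma:=\mathcal T^{-1}(\bar B\cap A^{-1}H),\qquad\delta(y):=\operatorname{dist}(y,\Sigma).$$
Let $x_{(k)}$ be the $k$-th smallest of the numbers $|x_j-\mu_j|$, $1\le j\le d$. For $R,u\ge1$,

$$\delta(G(x))\le Cx_{(k)}/\langle x\rangle,\qquad\mathbb P\big(\langle X\rangle\ge R,\ X_{(k)}>u\big)\le CR^{-\nu}u^{-4}.\tag{9}$$

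The first bound holds because $\mathrm{RC}_\beta^{-1}$ multiplies its argument by a scalar $\asymp\langle x\rangle^{-1}$. For the second, one coordinate must be at least of order $R$ and $d-k$ others must deviate by more than $u$. Now use $\pi\le Cq$ and a union bound.

We need two geometric facts.

1. The set $\Sigma$ is a finite union of bi-Lipschitz images of $(d-k)$-dimensional discs. So for $\eta\le s$, the part of $\{\delta\le\eta\}$ in a ball of radius $s$ is covered by $C(s/\eta)^{d-k}$ balls of radius $\eta$.
2. A ball of radius $\eta$ containing a point at distance at least $s$ from $y$ is met by the random line through $y$ with probability at most $C(\eta/s)^{d-1}$.

If $\Delta\ne0$, then either both points lie in $U_{2\varepsilon}$, or one lies in $U_\varepsilon$ and the other lies outside $U_{2\varepsilon}$.

*Both points in $U_{2\varepsilon}$.* By symmetry we may assume $\delta(Y')\le\delta(Y)=:\eta$. Given $Y$ and $s\ge\eta$, facts 1 and 2 show that the event $\{s\le t<2s,\ \delta(Y')\le\eta\}$ has probability at most $C(\eta/s)^{k-1}$. Since $k>3$, summing over dyadic $s$ gives
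$$\mathbb E[t^2;\ \delta(Y')\le\eta\mid Y]\le C\eta^2.$$
By (9), the contribution is at most
$$C\varepsilon^{-2}r^{-2}\,\mathbb E\big[X_{(k)}^2;\ \langle X\rangle\ge cr\big]\le Cr^{2\beta-2-\nu}=Cr^{-\nu-\gamma}.$$

*One point outside $U_{2\varepsilon}$.* By symmetry, take $Y'\in U_\varepsilon$ and $Y\notin U_{2\varepsilon}$. Let $\eta:=r^{-(1+\beta)/2}\le\varepsilon$. By (9),
$$\mathbb P\big(Y'\in U_\varepsilon,\ \delta(Y')>\eta\big)\le Cr^{-\nu}(r\eta)^{-4}=Cr^{-\nu-\gamma}.$$

Otherwise the line through $Y$ meets $U_\varepsilon\cap\{\delta\le\eta\}$. Given $Y$, facts 1 and 2 bound the probability of this by $C(\eta/\varepsilon)^{k-1}(\varepsilon/\rho)^{d-1}$. Put $\zeta:=\min\{1,\langle X\rangle/r\}\ge1/r$. By (6), $\varepsilon/\rho\le C\zeta^\beta$. Also,
$$(\eta/\varepsilon)^{k-1}=r^{-\gamma}r^{-(1-\beta)(k-5)/2}\le r^{-\gamma}\zeta^{(1-\beta)(k-5)/2}.$$
Since $d-1\ge(k-5)/2$, the conditional probability is at most $Cr^{-\gamma}\zeta^{(k-5)/2}$. Finally, $\mathbb E\zeta^{(k-5)/2}\le Cr^{-\nu}$ because $(k-5)/2>\nu$. ∎

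### A.5. Proofs of the lower bounds

*Proof of Theorem 3.2(b).* Put $\bar g:=g-\pi(g)$. The law $\varsigma:=(1+\bar g)\pi$ satisfies $\varsigma\le2\pi$, and
$$\mathbb P_\varsigma(g(X_n)=1)-\pi(g)=\langle\bar g,P^n\bar g\rangle_\pi.$$
This gives the first inequality.

Take $f$ from Lemma A.5. For large $r$ we have $g=1$ on $U_\varepsilon$. Also $\pi(g)<1$, since $L$ is bounded below on $Z$. Hence $\langle\bar g,f\rangle_\pi\ge c_1r^{-\nu}$.

The function $f-P^nf$ has mean zero, and its positive part vanishes outside $U_\varepsilon$. As the spectrum of $P$ lies in $[0,1]$, we have $\|f-P^nf\|_2^2\le n\mathcal E(f)$. Therefore
$$\|f-P^nf\|_1\le2\pi_B(U_\varepsilon)^{1/2}\|f-P^nf\|_2\le Cr^{-\nu}(nr^{-\gamma})^{1/2}.$$

Choose $r=C_1n^{1/\gamma}$ with $C_1$ large. Then $\langle\bar g,P^nf\rangle_\pi\ge c_1r^{-\nu}/2$. The Cauchy–Schwarz inequality for the positive form $\langle\cdot,P^n\cdot\rangle_\pi$ gives
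$$\langle\bar g,P^n\bar g\rangle_\pi\ge\frac{\langle\bar g,P^nf\rangle_\pi^2}{\|f\|_2^2}\ge cr^{-\nu}\ge c'n^{-\nu/\gamma}.\qquad∎$$

*Proof of Corollary 3.3.* For $\beta\ne1$, Theorem 3.2(b) rules out both a spectral gap and uniform ergodicity. It also shows that the autocovariances of $g$ are positive and are not summable if $\gamma\ge\nu$. For $\beta=1$ the gap is given by Theorem 3.1, and it remains to exclude uniform ergodicity.

Fix $\alpha\in(\nu,d-1)$. The line through $y$ passes at distance $\rho(y)|\sin\phi|$ from $y_*$, where $\phi$ is the angle between $\theta$ and $y_*-y$. Since $C_2:=\mathbb E|\sin\phi|^{-\alpha}<\infty$, we have
$$\mathbb E_y\,\rho(Y_n)^{-\alpha}\le C_2^n\rho(y)^{-\alpha}.$$

Choose $s>0$ such that $E:=\{\rho\ge s\}$ has $\pi_B(E)\ge1/2$. By reversibility, Markov's inequality and Lemma A.5, the stationary chain satisfies
$$\mathbb P(Y_n\in E\mid Y_0\in U_\varepsilon)\le\frac{C_2^n(\varepsilon/s)^\alpha}{c\,\varepsilon^\nu}\longrightarrow0\qquad\text{as }\varepsilon\to0.$$
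Thus $\sup_x\|\mathbb P_x(X_n\in\cdot)-\pi\|_{\rm TV}\ge1/2$ for every $n$. ∎

*Proof of Proposition 3.4.* Let $E:=[r,2r]\times[-1,1]^{d-1}$ and $p:=d+\beta-1-\nu>0$. Then $\pi(E)\asymp r^{-\nu}$, and Lemma A.1 gives $\pi_B\ge cr^p$ on $G(E)$.

If $\mathsf q$ is the proposal density, the probability of moving from $y\in G(E)$ is at most
$$\int\frac{\pi_B(z)\mathsf q(z,y)}{\pi_B(y)}\,dz\le Cr^{-p}.$$
Take $r=C_1n^{1/p}$ with $C_1$ large. From any point of $E$, the chain then stays put for $n$ steps with probability at least $1/2$. For $\varsigma:=(1+1_E-\pi(E))\pi\le2\pi$ we obtain
$$\mathbb P_\varsigma(X_n\in E)-\pi(E)\ge\pi(E)/2-\pi(E)^2\ge cn^{-\nu/p}.\qquad∎$$
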